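# Fictitious Self-Play with Empirical Best Responses from General Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Fictitious Self-Play (FSP) was proposed as a route to function approximation in imperfect-information games. Its existing guarantee, however, needs the errors of the learned best responses to vanish. This paper analyses FSP in finite perfect-recall games when each player maximizes importance-weighted return, over an arbitrary policy class, on episodes sampled against the opponents' average play. No regularizer or artificial noise is added. With $t$ fresh episodes at iteration $t$, expected average regret relative to the class is $O(\sqrt{\log T/T})$ after $T$ iterations. With a fixed batch of $n$ episodes it is $O(\log n/\sqrt n)$ for all $T\ge n$. The constants are polynomial in the capacity of the class and in $A^H$, where a play contains at most $H$ decisions among at most $A$ actions. They do not depend on the number of chance outcomes or information states. The bound for fixed batches still tends to zero if the optimization error is polynomially smaller than $n^{-1/2}$. This exponent is sharp: with an error of $n^{-1/2}$ times a polylogarithm, exploitability can stay at or above $1/5$ forever.

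## 1. Introduction

In fictitious play (Brown, 1951), each player repeatedly best responds to the average of the opponents' earlier strategies. Heinrich, Lanctot & Silver (2015) carried this process over to extensive-form games. Their full-width algorithm, XFP, computes best responses exactly. Their sample-based framework, FSP, learns them from episodes. They suggested that function approximation would let FSP scale to very large games, and they asked whether a finite budget per iteration is enough for a guarantee.

Their analysis regards FSP as an approximation of XFP, through the generalised weakened fictitious play of Leslie & Collins (2006). This requires best-response errors that tend to zero, which a fixed policy class or a fixed batch size does not provide. Moreover, the process being approximated can be very slow. For every $k\ge2$ there is a zero-sum game in which exact fictitious play converges at rate $\Theta(t^{-1/k})$ (Abernethy et al., 2026).

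We show that FSP can have guarantees that XFP lacks. We study players who choose an *empirical best response*, the policy in their class with the highest importance-weighted return on a sampled batch. Such a policy overfits its batch, and the overfitting regularizes the process. We obtain three results.

1. **A guarantee with function approximation.** In every finite perfect-recall game, FSP with empirical best responses has small regret relative to arbitrary policy classes (Theorem 8). The bound depends on the capacity of a class and on two coverage constants, each at most $A^H$ under uniform exploration. In poker, these two constants are bounded in terms of the betting rules alone, whatever the deck. In two-player zero-sum games, the approximation error of the classes enters exploitability additively (Corollary 9).

2. **A finite budget.** A fixed batch size $n$ gives regret $O(\log n/\sqrt n)$. Asymptotically, so does a first-in-first-out memory of $n$ episodes that receives one new episode per iteration (Corollary 10). This answers the finite-budget question up to an error floor set by the memory size. We count episodes and calls to the optimizer, and do not bound the cost of a call.

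3. **A threshold for optimization error.** The guarantee tolerates optimization error well below the sampling error $n^{-1/2}$. It can fail when the two agree up to logarithms, even if every response is accurate to $O(1/n)$ within its class (Theorem 12).

### 1.1. Related work

Neural FSP (Heinrich & Silver, 2016) combines FSP with deep networks, without a finite-sample guarantee. The regret bounds for regression-based counterfactual regret minimization (Waugh et al., 2015; Brown et al., 2019) grow with the number of information states. So do the near-optimal sample bounds for tabular learning (Bai et al., 2022; Fiegel et al., 2023).

Adding payoff noise to fictitious play is a classical way to obtain vanishing regret (Hannan, 1957; Fudenberg & Levine, 1995; Kalai & Vempala, 2005). We borrow from this literature the use of an expected maximum as a potential (Hofbauer & Sandholm, 2002; Abernethy et al., 2014). There the noise is exogenous. In FSP its distribution is controlled by the opponents and changes over time.

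Best responses to samples were studied by Kaniovski & Young (1995) and Lambert et al. (2005). The closest result is due to Li & Tewari (2018). They subsample past rounds, observe full payoff vectors, and prove average regret $O(N^2\sqrt{\log\log T/T})$ with $N$ strategies. For a policy class, $N$ is exponential in the number of parameters. We sample episodes instead, and for given coverage constants the dependence becomes $\sqrt{\log N}$.

Optimization oracles alone do not make online learning efficient (Hazan & Koren, 2016). They do against smoothed adversaries, if the oracle is also given synthetic examples with random labels (Haghtalab et al., 2022; Block et al., 2022). Our setting is a smoothed one, and Haghtalab et al. also split regret into a stability term and a generalisation term. Block et al. (2024) analyse plain empirical risk minimization on smoothed data when the regression model is well specified. Our contribution is that FSP needs neither synthetic data nor a well-specified class. The summation argument in Lemma 5 follows the coverability argument of Xie et al. (2023).

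## 2. Background

### 2.1. Extensive-Form

We consider finite extensive-form games with $m$ players, chance moves and perfect recall. Payoffs lie in $[0,1]$, and $R^i(\pi)$ is player $i$'s expected payoff under the profile $\pi$. A game is *two-player zero-sum* if $m=2$ and $R^1+R^2=1$.

A *sequence* $\sigma$ of a player lists that player's information states and actions along a path from the root. It may be empty. For a behavioural strategy $\pi$, the realization probability $x_\pi(\sigma)$ is the product of the probabilities of the actions in $\sigma$. An *episode* $e=(\sigma_e,R_e)$ of player $i$ consists of the player's sequence and payoff in one play. We write $\mathcal E^i$ for the finite set of episodes, and include in it a null episode with empty sequence and payoff $0$.

Each player has a *policy class* $\mathcal F^i$, a nonempty compact set of behavioural strategies. It need not be convex or contain any equilibrium strategy.

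### 2.2. Fictitious Play

Let $\beta_1,\beta_2,\dots$ be profiles with $\beta^i_t\in\mathcal F^i$. The *average play* of player $i$'s opponents after $t$ iterations draws one index $s$ uniformly from $\{1,\dots,t\}$ and follows $\beta_s^{-i}$. With two players, it is realization-equivalent to a behavioural strategy $\bar\pi_t^{-i}$, which can be computed by Lemma 6 of Heinrich et al. (2015).

**Definition 1.** The *average regret* of player $i$ is
$$\mathrm{Reg}^i_T=\max_{\pi\in\mathcal F^i}\frac1T\sum_{t=1}^T\big[R^i(\pi,\beta_t^{-i})-R^i(\beta_t)\big].$$

If all regrets are at most $\epsilon$, then the uniform distribution on $\beta_1,\dots,\beta_T$ is an $\epsilon$-coarse correlated equilibrium with respect to deviations in the classes. In a two-player zero-sum game,
$$\mathrm{Reg}^1_T+\mathrm{Reg}^2_T=\max_{\pi\in\mathcal F^1}R^1(\pi,\bar\pi^2_T)+\max_{\pi\in\mathcal F^2}R^2(\bar\pi^1_T,\pi)-1. \tag{1}$$
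We call this the *class exploitability* of $\bar\pi_T$. Maximizing over all strategies instead gives its *exploitability*, which is at least as large.

### 2.3. Reinforcement Learning

Player $i$ explores with a fixed completely mixed strategy $\mu^i$ and evaluates policies by importance sampling (Precup et al., 2000). Define
$$\rho_\pi(\sigma)=\frac{x_\pi(\sigma)}{x_{\mu^i}(\sigma)},\qquad r_\pi(e)=\rho_\pi(\sigma_e)R_e .$$
Let $p[\pi^{-i}]$ be the distribution of player $i$'s episode under $(\mu^i,\pi^{-i})$. Then $\langle r_\pi,p[\pi^{-i}]\rangle=R^i(\pi,\pi^{-i})$. For a batch $S=(e_1,\dots,e_n)$ let
$$\hat R_S(\pi)=\frac1n\sum_{j=1}^n r_\pi(e_j).$$
The *empirical best response* $b(S)$ maximizes $\hat R_S$ over $\mathcal F^i$, with ties broken by a fixed rule. The *optimization error* of $\pi$ on $S$ is $\hat R_S(b(S))-\hat R_S(\pi)$.

**Definition 2.** Player $i$ has the following constants.

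- The *importance ratio* is $\kappa^i=\max_{\pi\in\mathcal F^i,\,\sigma}\rho_\pi(\sigma)$.
- The *opponent coverage* is $C^i=\sum_{e}\max_{\pi^{-i}\in\mathcal F^{-i}}p[\pi^{-i}](e)$.
- The *capacity* is the least $D^i\ge1$ such that, for every finite list of sequences $\sigma_j$ and reals $a_j$, and independent uniform signs $\xi_j$,
$$\mathbb E\max_{\pi\in\mathcal F^i}\sum_j\xi_ja_j\rho_\pi(\sigma_j)\le\kappa^i\Big(D^i\sum_ja_j^2\Big)^{1/2}.$$

All three constants are at least $1$. For a finite class, the sub-Gaussian maximal inequality gives $D^i\le\max(1,2\ln|\mathcal F^i|)$. In particular, any network whose parameters occupy $P\ge1$ bits has $D^i\le2P$.

Comparing $p[\pi^{-i}]$ with $p[\mu^{-i}]$ shows that $C^i\le\prod_{j\ne i}\kappa^j$. Suppose that exploration is uniform and that each play contains at most $H$ decisions by the players, each among at most $A$ actions. Then the same comparison gives $\kappa^i,C^i\le A^H$. Chance moves do not count towards $A$ or $H$.

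## 3. Empirical Best Responses

In this section we fix a player and drop the superscript. For any distribution $p$ on $\mathcal E$ and a batch $S\sim p^n$, define
$$\phi_n(p)=\mathbb E\,\hat R_S(b(S)),\qquad g_n(p)=\mathbb E\,r_{b(S)}\in\mathbb R^{\mathcal E},\qquad \zeta_n=\kappa\sqrt{D/n}.$$
Thus $\phi_n(p)$ is the expected training return. The number $\langle g_n(p),q\rangle$ is the expected return of a policy trained on $p$ and tested on $q$. We use the distance
$$d(p,q)^2=\sum_e\frac{(p(e)-q(e))^2}{\max(p(e),q(e))},$$
with $0/0=0$ here and below.

The first lemma says that a policy which fits its batch is almost a subgradient of $\phi_n$. Uniform convergence alone would give an error of order $\zeta_n$. The lemma multiplies this error by the distance from $p$ to $q$, which keeps it from accumulating over many small steps.

**Lemma 3.** *Let $p,q$ be distributions on $\mathcal E$ and $S\sim p^n$. Let $\beta\in\mathcal F$ be a random policy whose expected optimization error on $S$ is at most $\delta$. For every $B\subseteq\mathcal E$,*
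$$\phi_n(p)-\phi_n(q)\le\mathbb E\langle r_\beta,p-q\rangle+\delta+3\zeta_n\Big(\sum_{B}\frac{(p-q)_+^2}{p}\Big)^{1/2}+2\kappa\sum_{\mathcal E\setminus B}(p-q)_+ .$$
*For $B=\mathcal E$, the last two terms total at most $3\zeta_n d(p,q)$.*

The second lemma says that the expected response varies continuously.

**Lemma 4.** *If $\nu\in\mathbb R^{\mathcal E}$ satisfies $|\langle r_\pi,\nu\rangle|\le1$ for all $\pi\in\mathcal F$, then $|\langle g_n(p)-g_n(q),\nu\rangle|\le2\sqrt n\,d(p,q)$.*

Call a sequence of distributions $p_1,\dots,p_T$ *$C$-admissible* if $\langle r_\pi,p_t\rangle\le1$ for all $\pi\in\mathcal F$ and all $t$, and $\sum_e\max_tp_t(e)\le C$. The sequence $p_t=p[\beta_t^{-i}]$ is always $C^i$-admissible. Write $\bar p_t=\frac1t\sum_{s\le t}p_s$. The quantities
$$a_t=\sum_e\frac{p_t(e)^2}{t\,\bar p_t(e)},\qquad v_{t,n}=\sum_ep_t(e)\min\Big(\frac{p_t(e)}{\bar p_{t-1}(e)},\,n\Big)\quad(t\ge2)$$
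measure how unfamiliar $p_t$ is. A positive number divided by zero is read as $\infty$. The third lemma says that the opponents cannot be unfamiliar very often.

**Lemma 5.** *For a $C$-admissible sequence and $n\ge2$:*

1. *$\sum_{t\le T}a_t\le2C\ln(1+T)$.*
2. *For $t\ge2$, we have $d(\bar p_t,\bar p_{t-1})^2\le2a_t/t$, $\;v_{t,t}\le2ta_t$ and $1\le v_{t,n}\le n$.*
3. *If $T\ge n$, then $\sum_{t=2}^Tv_{t,n}\le3CT\ln(1+n)$.*

Together these lemmas give a regret bound that holds for every admissible sequence, and hence against adaptive opponents.

**Theorem 6.** *Let $p_1,\dots,p_T$ be $C$-admissible, with $T\ge2$. For batch sizes $n_t$, put*
$$G=\max_{\pi\in\mathcal F}\langle r_\pi,\bar p_T\rangle-\frac1T\sum_{t=2}^T\langle g_{n_t}(\bar p_{t-1}),p_t\rangle .$$

*(a) If $n_t=t$, then $G\le19\kappa\sqrt{CD\ln(1+T)/T}$.*

*(b) If $n_t=n$ and $2\le n\le T$, then $G\le19\kappa\sqrt{CD}\,\ln(1+n)/\sqrt n$.*

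## 4. Fictitious Self-Play

FSP has two learning components, and either may be inexact. Section 4.1 treats errors in the best response and Section 4.2 treats errors in the average strategy. Section 4.3 states the main theorem.

### 4.1. Reinforcement Learning

A learner may stop short of the empirical maximum. The next lemma bounds the cost of this against the opponents' *next* strategy, on which the learner was not trained. It assumes nothing about how the policy is found.

**Lemma 7.** *Consider an admissible sequence, $t,n\ge2$ and $S\sim\bar p_{t-1}^{\,n}$. Let $\beta\in\mathcal F$ have expected optimization error at most $\delta$ on $S$, and write $v=v_{t,n}$. For every $\gamma\in[1/n,1]$,*
$$\langle g_n(\bar p_{t-1}),p_t\rangle-\mathbb E\langle r_\beta,p_t\rangle\le\frac{2\delta}\gamma+8\zeta_n\sqrt v+2\gamma\sqrt{nv}+\kappa\gamma v .$$

### 4.2. Supervised Learning

Average play can be sampled exactly by storing the earlier policies. Alternatively, it can be replaced by a learned model. Let $\tilde p^i_t$ be the distribution of player $i$'s episodes against the model used at iteration $t$. We measure its error by $\mathrm{KL}(\bar p^i_{t-1}\,\|\,\tilde p^i_t)$.

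With two players, this error is controlled by the usual training loss. Suppose the model is a behavioural strategy that predicts the opponent's actions in plays of $(\mu^i,\bar\pi_{t-1}^{-i})$. Its expected log-loss per play, minus that of $\bar\pi_{t-1}^{-i}$, is the divergence between the two distributions of plays. An episode is a function of a play, so this excess loss bounds the divergence above.

### 4.3. Algorithm

Algorithm 1 is the instance of FSP that we analyse. The models used at iteration $t$ are determined by the earlier iterations. Given those iterations, the players sample and learn independently of one another. Warm starts are allowed.

**Algorithm 1** FSP with empirical best responses

```
Choose any profile β_1 from the policy classes
for t = 2, ..., T do
    for each player i do
        S ← n_t independent episodes of μ^i against the opponents'
            average play over β_1, ..., β_{t-1}, or a model of it
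        β_t^i ← a policy in F^i that (approximately) maximizes R̂_S
    end for
end for
return the average play over β_1, ..., β_T
```

Let $\delta^i$ be $1/T$ times the sum over iterations of player $i$'s expected optimization error. Define $\ell^i$ in the same way from the expected model errors $\mathbb E\,\mathrm{KL}(\bar p^i_{t-1}\|\tilde p^i_t)$.

**Theorem 8.** *Run Algorithm 1 in a finite perfect-recall game with payoffs in $[0,1]$, for $T\ge2$ iterations. The following bounds hold for each player, with that player's constants.*

*(a) If $n_t=t$, average play is sampled exactly and $\beta^i_t=b(S)$, then*
$$\mathbb E\,\mathrm{Reg}_T\le19\,\kappa\sqrt{\frac{CD\ln(1+T)}T}.$$

*(b) If $n_t=n$ with $2\le n\le T$, and $L=\ln(1+n)$, then*
$$\mathbb E\,\mathrm{Reg}_T\le\frac{40\,\kappa\sqrt{CD}\,L}{\sqrt n}+7\,(CLn)^{1/4}\sqrt\delta+\sqrt{n\ell/2}.$$

The bound in (b) does not deteriorate with $T$. A floor of order $n^{-1/2}$ is unavoidable for this algorithm. It already appears in a single choice between two Bernoulli payoffs with means $1/2$ and $1/2+n^{-1/2}/2$.

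**Corollary 9.** *In a two-player zero-sum game, suppose each class contains an $\alpha$-best response to every mixture of policies from the other class. Then the expected exploitability of $\bar\pi_T$ is at most $2\alpha$ plus the sum of the two players' bounds in Theorem 8.*

*In particular, suppose each player has at most $k$ sequences and uses the class of all pure strategies. For suitable $\mu^1,\mu^2$, the process in Theorem 8(a) has expected exploitability at most $54k^2\sqrt{\ln(1+T)/T}$.*

By the result of Abernethy et al. (2026), XFP satisfies no bound of the latter form, with any fixed positive exponent of $1/T$.

### 4.4. Replay Memories

Heinrich et al. (2015) keep a memory of fixed size and replace a few episodes at each iteration. The guarantee extends to such a memory.

**Corollary 10.** *Let $2\le n\le T$. At each iteration $t\ge2$, let each player sample one episode against the exact average play and choose $b(S)$, where $S$ holds that player's latest $n$ episodes. Until the memory is full, let the player choose any policy in the class. Then*
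$$\mathbb E\,\mathrm{Reg}_T\le\frac{19\,\kappa\sqrt{CD}\,\ln(1+n)}{\sqrt n}+\frac{3mn^2\ln T}{T}.$$

For fixed constants, Theorem 8 uses $\tilde O(\epsilon^{-4})$ episodes in total to reach regret $\epsilon$. If whole plays can be stored, then $O(\epsilon^{-2})$ plays suffice.

Let $K=\prod_j\kappa^j$, and store $M$ independent plays of $(\mu^1,\dots,\mu^m)$. To *replay* an episode of player $i$ against $\beta^{-i}$, draw a stored play uniformly, and let $\sigma^j$ be player $j$'s sequence in it. With probability $\frac12\prod_{j\ne i}\rho_{\beta^j}(\sigma^j)/\kappa^j$, return player $i$'s episode in that play. Otherwise return the null episode.

**Corollary 11.** *Let the classes be finite, let $\epsilon,\eta\in(0,1)$, and let $M\ge K^2\ln\big(2m\prod_j|\mathcal F^j|/\eta\big)/(2\epsilon^2)$. Run the process of Theorem 8(a) on replayed episodes only. With probability at least $1-\eta$ over the stored plays, every player's expected regret in the true game is at most $2\epsilon+47K\sqrt{D^i\ln(1+T)/T}$.*

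## 5. Counterexample

In statistical learning there is little to gain from optimizing below the sampling error (Bottou & Bousquet, 2007). Theorem 8(b), in contrast, asks for $\delta$ well below $n^{-1/2}$. The following theorem shows that this requirement cannot be removed.

**Theorem 12.** *There is an absolute constant $c$ with the following property. For every $n\ge64$ there are a two-player zero-sum game, finite classes with $\kappa^i,C^i,D^i\le(\ln n)^c$, and a sequence of profiles $\beta_t$ from these classes, such that for all sufficiently large $t$:*

1. *each $\beta^i_t$ is a $4/n$-best response within $\mathcal F^i$ to $\bar\pi_{t-1}^{-i}$;*
2. *its expected optimization error on $n$ episodes against $\bar\pi_{t-1}^{-i}$ is at most $(\ln n)^c/\sqrt n$;*
3. *the class exploitability of $\bar\pi_t$ is at least $1/5$.*

In these same games, fix $\omega>0$, sample average play exactly and let $T\ge n$. By Theorem 8(b), any learners with $\delta\le n^{-1/2-\omega}$ have expected class exploitability that tends to zero as $n$ grows. The critical exponent for the optimization error is therefore $1/2$. The first item also shows that Theorem 8(b) cannot be derived from the accuracy of the responses alone.

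## 6. Conclusion

FSP with empirical best responses has a finite-sample guarantee for arbitrary policy classes, with no dependence on the number of information states. Sampling error smooths the best response, provided that the learner optimizes accurately enough to react to it.

The analysis has limits. It covers policy search with a fixed exploration strategy, and does not cover Q-learning or fitted Q iteration. The coverage constants can be exponential in the number of decisions. A fixed memory gives an approximate equilibrium rather than exact convergence. An analogue of Lemma 3 for value-based learners would be a natural step towards bounds that are polynomial in the horizon.

## Appendix. Proofs

We omit the subscript $n$ when it is fixed. For $w:\mathcal E\to[0,1]$ write $\|w\|_p^2=\sum_ep(e)w(e)^2$. Let $S\sim p^n$. Symmetrization, Definition 2 with coefficients $w(e_j)R_{e_j}$, and Jensen's inequality give
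$$\mathbb E\max_\pi\Big[\frac1n\sum_jw(e_j)r_\pi(e_j)-\langle wr_\pi,p\rangle\Big]\le\frac{2\kappa\sqrt D}n\,\mathbb E\Big(\sum_jw(e_j)^2\Big)^{1/2}\le2\zeta\|w\|_p. \tag{2}$$
Suppose $\beta$ has expected optimization error at most $\delta$ on $S$. Then Jensen's inequality and (2) with $w=1$ give
$$\max_\pi\langle r_\pi,p\rangle\le\phi(p)\le\mathbb E\langle r_\beta,p\rangle+\delta+2\zeta. \tag{3}$$

### Proof of Lemma 3

The case $p=q$ is trivial. Otherwise let $w=(p-q)_+/p$, and let $q'$ be the distribution proportional to $(q-p)_+$. Given $(S,\beta)$, replace each $e_j$ independently, with probability $w(e_j)$, by a fresh draw from $q'$. The entries of the new batch $S'$ are independent, with distribution $\min(p,q)+(q-p)_+=q$. Hence $\phi(q)\ge\mathbb E\hat R_{S'}(\beta)$, while $\phi(p)\le\mathbb E\hat R_S(\beta)+\delta$.

Put $c_\pi=\langle r_\pi,q'\rangle\in[0,\kappa]$ and $f_\pi(e)=w(e)(r_\pi(e)-c_\pi)$. Then
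$$\mathbb E\big[\hat R_S(\beta)-\hat R_{S'}(\beta)\mid S,\beta\big]=\frac1n\sum_jf_\beta(e_j),\qquad\langle f_\pi,p\rangle=\langle r_\pi,p-q\rangle .$$
It follows that
$$\phi(p)-\phi(q)\le\mathbb E\langle r_\beta,p-q\rangle+\delta+\mathbb E\max_\pi\Big[\frac1n\sum_jf_\pi(e_j)-\langle f_\pi,p\rangle\Big].$$
To bound the last term, split $f_\pi$ into three parts.

- The part $w1_Br_\pi$ contributes at most $2\zeta\|w1_B\|_p$, by (2).
- The part $-c_\pi w1_B$ contributes at most $\kappa$ times the standard deviation of the sample mean of $w1_B$. This is at most $\kappa\|w1_B\|_p/\sqrt n\le\zeta\|w1_B\|_p$.
- The remainder is bounded in absolute value by $\kappa w1_{\mathcal E\setminus B}$. It contributes at most $2\kappa\sum_{\mathcal E\setminus B}(p-q)_+$.

Finally, $\|w1_B\|_p^2=\sum_B(p-q)_+^2/p\le d(p,q)^2$. ∎

### Proof of Lemma 4

Let $h^2=\sum_e(\sqrt{p(e)}-\sqrt{q(e)})^2$, so that $h\le d(p,q)$. The Hellinger affinity of $p^n$ and $q^n$ is $(1-h^2/2)^n$. Their total variation distance is therefore at most $\big(1-(1-h^2/2)^{2n}\big)^{1/2}\le\sqrt n\,h$. The function $S\mapsto\langle r_{b(S)},\nu\rangle$ takes values in $[-1,1]$, so its two expectations differ by at most twice this distance. ∎

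### Proof of Lemma 5

Let $\hat p(e)=\max_tp_t(e)$. For an episode with $\hat p(e)>0$, put $f_t=p_t(e)/\hat p(e)\in[0,1]$ and $F_t=f_1+\dots+f_t$. For every $z>0$,
$$\sum_{t\le T}\frac{f_t}{z+F_t}\le\sum_{t\le T}\ln\frac{z+F_t}{z+F_{t-1}}\le\ln(1+T/z). \tag{4}$$

*Part 1.* Since $f_t\le\min(1,F_t)$, we have $f_t^2/F_t\le2f_t/(1+F_t)$. Apply (4) with $z=1$, multiply by $\hat p(e)$ and sum over $e$.

*Part 2.* We have $\bar p_t-\bar p_{t-1}=(p_t-\bar p_{t-1})/t$. Separating episodes by the sign of this difference gives
$$t^2d(\bar p_t,\bar p_{t-1})^2\le\sum_e\frac{p_t^2}{\bar p_t}+\sum_e\bar p_{t-1}=ta_t+1 .$$
By Cauchy–Schwarz, $ta_t\ge1$, which proves the first claim. For the second,
$$v_{t,t}\le t\sum_e\frac{p_t^2}{\max((t-1)\bar p_{t-1},\,p_t)}\le2ta_t.$$
Clearly $v_{t,n}\le n$. Let $y$ be the $p_t$-probability of $\{p_t\le n\bar p_{t-1}\}$. Cauchy–Schwarz on that set gives $v_{t,n}\ge y^2+2(1-y)\ge1$.

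*Part 3.* Let $z=T/n\ge1$. The contribution of $e$ to $v_{t,n}$ is at most
$$\hat p(e)\frac{Tf_t}{\max(F_{t-1},z)}\le\hat p(e)\frac{3Tf_t}{z+F_t},$$
because $z+F_t\le z+F_{t-1}+1\le3\max(F_{t-1},z)$. Apply (4) and sum over $e$. ∎

### Proof of Theorem 6

Fix $t\ge2$ and write $n=n_t$ and $v=v_{t,n}$. Apply Lemma 3 with $p=\bar p_t$, $q=\bar p_{t-1}$, $\beta=b(S)$ and $B=\{p_t\le n\bar p_{t-1}\}$. We have $(p-q)_+\le p_t/t$, and $p\ge\bar p_{t-1}$ wherever $(p-q)_+>0$. Thus
$$\sum_B\frac{(p-q)_+^2}p\le\frac v{t^2},\qquad\sum_{\mathcal E\setminus B}(p-q)_+\le\frac v{nt}\le\frac1t\sqrt{\frac vn}.$$
Since $\kappa/\sqrt n\le\zeta_n$, the lemma gives
$$t\big[\phi_n(\bar p_t)-\phi_n(\bar p_{t-1})\big]\le\langle g_n(\bar p_t),p_t-\bar p_{t-1}\rangle+5\zeta_n\sqrt v .$$
By Lemmas 4 and 5, replacing $g_n(\bar p_t)$ with $g_n(\bar p_{t-1})$ costs at most $2\sqrt{2na_t/t}$. By (3), $\phi_n(\bar p_{t-1})\le\langle g_n(\bar p_{t-1}),\bar p_{t-1}\rangle+2\zeta_n$. Adding this inequality and using $v\ge1$, we obtain
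$$t\phi_n(\bar p_t)-(t-1)\phi_n(\bar p_{t-1})\le\langle g_n(\bar p_{t-1}),p_t\rangle+7\zeta_n\sqrt{v_{t,n}}+2\sqrt{2na_t/t}. \tag{5}$$

*Part (a).* A sample mean is the average of its leave-one-out means. Convexity of the maximum therefore gives $\phi_t\le\phi_{t-1}$ pointwise. With $n=t$, the left side of (5) is thus at least $t\phi_t(\bar p_t)-(t-1)\phi_{t-1}(\bar p_{t-1})$, which telescopes. By Lemma 5, the two error terms total at most $9\kappa\sqrt{2Da_t}$. Using (3), $\phi_1\le\kappa$ and Cauchy–Schwarz,
$$TG\le\kappa+9\kappa\sqrt{2D}\,\sqrt{2CT\ln(1+T)}\le19\kappa\sqrt{CDT\ln(1+T)}.$$

*Part (b).* Let $L=\ln(1+n)>1$ and sum (5) over $t$. By (3), $\phi_n(\bar p_1)\le1+2\zeta$. By Cauchy–Schwarz and Lemma 5,
$$\sum_{t=2}^T\sqrt{v_{t,n}}\le T\sqrt{3CL},\qquad\sum_{t=2}^T\sqrt{2a_t/t}\le2\sqrt C\ln(1+T).$$
Hence
$$G\le\frac{1+2\zeta}T+7\zeta\sqrt{3CL}+\frac{4\sqrt{nC}\ln(1+T)}T .$$
Since $T\ge n$, we have $\ln(1+T)/T\le L/n$. Also $\zeta\ge n^{-1/2}$. The right side is therefore at most $(2+7\sqrt3+4)\zeta\sqrt CL\le19\zeta\sqrt CL$. ∎

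### Proof of Lemma 7

Write $\bar p=\bar p_{t-1}$ and $p=p_t$. Let $B=\{\gamma p\le\bar p\}$ and $\lambda=\sum_Bp$. Since $1/\gamma\le n$, the definition of $v$ gives
$$\sum_Bp^2/\bar p\le v,\qquad1-\lambda\le\gamma v .$$
Put $\nu=p1_B-\lambda\bar p$ and $q=\bar p-\gamma\nu$. The entries of $\nu$ sum to zero and $\gamma p1_B\le\bar p$, so $q$ is a distribution. Moreover,
$$d(\bar p,q)^2\le\gamma^2\sum_e\nu^2/\bar p=\gamma^2\Big(\sum_Bp^2/\bar p-\lambda^2\Big)\le\gamma^2v .$$
Apply the last statement of Lemma 3 twice: to the pair $(\bar p,q)$ with $\beta$, and to the pair $(q,\bar p)$ with the exact empirical best response. This gives
$$\phi(\bar p)-\phi(q)\le\gamma\,\mathbb E\langle r_\beta,\nu\rangle+\delta+3\zeta\gamma\sqrt v,$$
$$\phi(q)-\phi(\bar p)\le-\gamma\langle g(q),\nu\rangle+3\zeta\gamma\sqrt v .$$
Add the two inequalities and divide by $\gamma$. Admissibility and $r_\pi\ge0$ give $|\langle r_\pi,\nu\rangle|\le1$, so Lemma 4 lets us replace $g(q)$ by $g(\bar p)$. We obtain
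$$\langle g(\bar p)-\mathbb Er_\beta,\nu\rangle\le\delta/\gamma+6\zeta\sqrt v+2\gamma\sqrt{nv}.$$
Now $p=\nu+\lambda\bar p+p1_{\mathcal E\setminus B}$. By (3), $\langle g(\bar p)-\mathbb Er_\beta,\lambda\bar p\rangle\le\delta+2\zeta$. The third piece contributes at most $\kappa(1-\lambda)\le\kappa\gamma v$. Sum the three bounds, using $\gamma\le1$ and $v\ge1$. ∎

### Proof of Theorem 8

Let $p_t=p[\beta_t^{-i}]$. Every realization of this sequence is $C$-admissible, so the bounds of Theorem 6 hold surely. Since $R^i(\beta_1)\ge0$,
$$\mathrm{Reg}_T\le G+\frac1T\sum_{t=2}^T\big\langle g_{n_t}(\bar p_{t-1})-r_{\beta^i_t},\,p_t\big\rangle. \tag{6}$$
For the $t$-th term, condition on the earlier iterations and on $\beta_t^{-i}$. This fixes $\bar p_{t-1}$, $\tilde p_t$ and $p_t$. By independence, the conditioning on $\beta_t^{-i}$ does not change the distribution of player $i$'s batch and policy. In case (a) the term has conditional mean zero, which proves (a).

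For (b), let $\delta_t$ be the conditional expected optimization error, and let $\ell_t=\mathrm{KL}(\bar p_{t-1}\|\tilde p_t)$. By Pinsker's inequality, the actual batch can be coupled with a batch $S\sim\bar p_{t-1}^{\,n}$ so that they differ with probability at most $\sqrt{n\ell_t/2}$. Let $\beta=\beta_t^i$ if they agree, and $\beta=b(S)$ otherwise. The expected optimization error of $\beta$ on $S$ is at most $\delta_t$. The expected returns of $\beta$ and $\beta_t^i$ against $p_t$ differ by at most $\sqrt{n\ell_t/2}$.

Put $V=3CL$. Apply Lemma 7 to $\beta$, with the same deterministic $\gamma$ at every iteration. Averaging over $t$ with Lemma 5 and Jensen's inequality gives
$$\mathbb E\,\mathrm{Reg}_T\le19\zeta\sqrt CL+\frac{2\delta}\gamma+8\zeta\sqrt V+2\gamma\sqrt{nV}+\kappa\gamma V+\sqrt{n\ell/2}.$$
We may assume $\kappa^2V\le n$ and $\delta\sqrt{nV}\le1$, since otherwise the claimed bound exceeds $1$. Then $\kappa\gamma V\le\gamma\sqrt{nV}$, and
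$$\gamma=\max\big(1/n,\ \delta^{1/2}(nV)^{-1/4}\big)$$
lies in $[1/n,1]$. With this choice,
$$2\delta/\gamma+3\gamma\sqrt{nV}\le5\sqrt\delta\,(nV)^{1/4}+3\zeta\sqrt V .$$
The claim follows from $19+11\sqrt3<40$ and $5\cdot3^{1/4}<7$. ∎

### Proof of Corollary 9

The first statement follows from (1). For the second, choose for each sequence a pure strategy that realizes it with probability one. Let $\mu^i$ be the behavioural strategy that is realization-equivalent to the uniform mixture of these pure strategies. Then $x_{\mu^i}\ge1/k$, so $\kappa^i\le k$ and $C^i\le\kappa^{-i}\le k$. There are at most $2^k$ pure strategies, so $D^i\le2k$. Finally, $2\cdot19\sqrt2<54$. ∎

### Proof of Corollary 10

Inequality (6) and Theorem 6(b) still apply. Each term of the sum in (6) with $t\le n$ is at most $1$.

Let $t>n$ and condition on the first $t-n$ iterations. In each of the next $n$ iterations, player $j$ draws an episode from a distribution within total variation $n/t$ of $\bar p^j_{t-n}$. The joint distribution of the $m$ memories at iteration $t$ is therefore within $mn^2/t$ of the product $\prod_j(\bar p^j_{t-n})^n$.

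The policy $\beta^i_t$ is a function of player $i$'s memory, and $p_t$ is a function of the other memories. Under the product distribution, $\langle g(\bar p_{t-n})-r_{\beta_t^i},p_t\rangle$ therefore has mean zero. This quantity lies in $[-1,1]$, so its actual mean is at most $2mn^2/t$.

The distributions $\bar p_{t-1}^{\,n}$ and $\bar p_{t-n}^{\,n}$ are within total variation $n^2/t$. Hence $\langle g(\bar p_{t-1})-g(\bar p_{t-n}),p_t\rangle\le n^2/t$. The sum in (6) thus has expectation at most $n+(2m+1)n^2\ln(T/n)\le3mn^2\ln T$. ∎

### Proof of Corollary 11

For a profile $\pi$ from the classes, let $\tilde R^i(\pi)$ be the average, over the stored plays, of player $i$'s payoff times $\prod_j\rho_{\pi^j}(\sigma^j)$. Its terms are independent, lie in $[0,K]$ and have mean $R^i(\pi)$. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ we have $|\tilde R^i(\pi)-R^i(\pi)|\le\epsilon$ for all $i$ and $\pi$. Fix stored plays with this property.

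Let $p_t$ be the distribution of an episode replayed against $\beta_t^{-i}$. Then
$$\langle r_\pi,p_t\rangle=\frac{\kappa^i}{2K}\,\tilde R^i(\pi,\beta_t^{-i})\le1 .$$
Each stored play is returned with probability at most $1/(2M)$, and the null episode with probability at most $1$. The sequence is therefore $3/2$-admissible. Theorem 6(a) and the argument for Theorem 8(a) bound the expected regret with respect to $\tilde R^i$ by
$$\frac{2K}{\kappa^i}\cdot19\kappa^i\sqrt{\frac{3D^i\ln(1+T)}{2T}}\le47K\sqrt{\frac{D^i\ln(1+T)}T}.$$
Passing from $\tilde R^i$ to $R^i$ adds at most $2\epsilon$. ∎

### Proof of Theorem 12

We use one published result (Nisan, 1993). Two parties who hold $k$-bit integers and share random coins can decide whether the first integer is smaller than the second by exchanging $O(\log k)$ bits, with error probability at most $0.01$ on every input.

*The game.* Let $N$ be the power of two in $[n,2n)$, and let $I=\{0,\dots,N/2-1\}\subset\mathbb Z_N$. Whether $y-z\in I$ is determined by the leading bits of $y$ and $z$ and a comparison of their remaining bits. It can therefore be decided by a protocol with $O(\log\log N)$ bits and error at most $0.01$. We may assume that the last bit sent is the answer.

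In the game, chance publicly draws the protocol's coins and a uniform shift $s\in\mathbb Z_N$. Each transmitted bit is a binary action of its sender. Player 1 receives $1$ if the answer is yes, and otherwise player 2 receives $1$. Each class has one policy for each $y\in\mathbb Z_N$, which follows the protocol with input $y+s$. With uniform exploration, $\kappa^i,C^i\le2^{O(\log\log N)}$ and $D^i\le2\ln N$.

Because of the shift, payoffs depend only on the difference of the two policies. Let $u_i(x)$ be player $i$'s payoff when that player's policy exceeds the opponent's by $x$. Put $I_1=I$ and $I_2=I+1$. Then $u_i\ge0.99$ on $I_i$ and $u_i\le0.01$ elsewhere.

*Responses to a geometric lag.* Let $\theta=e^{-1/N}$ and
$$W_i(x)=\sum_{k\ge0}(1-\theta)\theta^k\,u_i(x+k).$$
This is the payoff of policy $y+x$ against policy $y-k$, where $k$ is geometrically distributed.

Within each block of $N$ consecutive values of $k$, starting from $0$, pair $k$ with $k+N/2$. Exactly one member of each pair has $x+k\in I_i$, and the two weights have ratio $e^{-1/2}$. So the probability that $x+k\in I_i$ lies between $0.377$ and $0.623$, and $0.37\le W_i\le0.63$. Since
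$$W_i(x)-W_i(x+1)=(1-\theta)\big(u_i(x)-W_i(x+1)\big),$$
the function $W_i$ decreases at every step from a point of $I_i$ and increases at every other step. Its maximum is thus at the first point of $I_i$, which is $x=0$ for player 1 and $x=1$ for player 2. At that point the heavier member of every pair falls in $I_i$. Therefore
$$\max W_i\ge\frac{0.99}{1+e^{-1/2}}>0.616,\qquad W_i(0)\ge\max W_i-\frac1N .$$

*The sequence.* Let $j_t=\lfloor N\ln t\rfloor$, and let both players use policy $j_t\bmod N$ at iteration $t$. For fixed $k\ge1$, the number of iterations $t'<t$ with $j_{t'}=j_t-k$ is
$$e^{(j_t+1)/N}(1-\theta)\theta^k+O(1),$$
and $e^{(j_t+1)/N}>t$. So each lag $k\ge1$ has frequency at least $(1-\theta)\theta^k-o(1)$ as $t\to\infty$. The distribution of lags is therefore within total variation $1-\theta+o(1)\le1/N+o(1)$ of the geometric distribution.

It follows that the payoff of policy $j_t+x$ against $\bar\pi^{-i}_{t-1}$ is within $1/N+o(1)$ of $W_i(x)$, for every $x$. Hence $\beta_t^i$ is a $(3/N+o(1))$-best response within its class, which proves item 1.

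The policy $\beta_t^i$ does not depend on the batch. Its expected optimization error therefore equals $\phi_n(\bar p_{t-1})-\langle r_{\beta_t^i},\bar p_{t-1}\rangle$. By (3), applied to the exact empirical best response, and by item 1, this is at most $2\zeta_n+4/n$. This proves item 2 for a large enough $c$.

Finally, the class exploitability of $\bar\pi_{t-1}$ is at least $2(0.616-1/N)-1-o(1)$. Since $N\ge64$, this exceeds $1/5$ for all large $t$, which proves item 3. ∎
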